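# An $(N!)^{1/2-o(1)}$ Lower Bound for the Branch-and-Fix Algorithm for the Hamiltonian Cycle Problem, Even with Low-Degree Sum-of-Squares Bounds

Claude

*Autonomous unpublished manuscript*

The branch-and-fix algorithm of Ejov, Filar, Haythorpe, and Nguyen searches for a Hamiltonian cycle by branching over the arcs that leave a node. It prunes with linear programs derived from a discounted Markov decision process. We ask how far better bounds and better choices of the branching node can improve its worst case. We allow subproblems to be fathomed, and arcs to be eliminated by repeated probing, with level $r\ge3$ of the sum-of-squares hierarchy. Level 3 already implies all tests of the original algorithm, the wedge constraints, and the subtour elimination constraints. For every $\varepsilon>0$ and $N\ge C(\varepsilon)r$, we construct a non-Hamiltonian undirected graph on $N$ nodes for which every such search tree has at least $(N/r)^{(1/2-\varepsilon)N}$ leaves. Thus $(N!)^{1/2-o(1)}$ subproblems are needed when $r=N^{o(1)}$, and no level $r=o(N)$ guarantees trees of size $2^{O(N)}$.

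*Key words:* Hamiltonian cycles; Markov decision processes; branch-and-bound; sum of squares; lower bounds

*MSC subject classification:* Primary: 90C57; secondary: 05C45, 90C22, 90C40

## 1. Preliminaries.

Filar and Krass [10] embedded the Hamiltonian cycle problem (HCP) in a Markov decision process (MDP), and Feinberg [9] gave a discounted version of the embedding. Ejov et al. [6] described the randomised extreme points of the resulting polytope and designed the *branch-and-fix* (B&F) algorithm to avoid them. The algorithm selects a node and creates one subproblem for each arc leaving it. Linear programs and logical checks then discard subproblems and fix further arcs. In their experiments, the search trees were very small compared with the number of deterministic policies. Haythorpe [13] reduced the trees further with the *wedge constraints*, which are also studied in Eshragh et al. [7, 8].

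This paper gives a limit on such refinements. We let the algorithm choose its branching nodes optimally, and we replace its linear programs by level $r$ of the sum-of-squares hierarchy. Theorem 2.1 shows that $(N/r)^{(1/2-\varepsilon)N}$ subproblems can still be necessary once $N/r$ is large. No B&F tree has more than $N!$ leaves. Hence, for $r=N^{o(1)}$, these refinements together can at best reduce complete enumeration to about its square root. For every $r=o(N)$, the method remains slower in the worst case than the $O(N^22^N)$ dynamic program of Held and Karp [14]. The result concerns pruning by relaxation, and does not cover pruning by symmetry or dominance.

The closest lower bounds that we know are for the travelling salesman problem. Chvátal et al. [3] and Cook and Hartmann [4] proved exponential bounds for cutting planes and for branch-and-cut. Frieze and Pegden [11] treated random Euclidean instances, and Dey et al. [5] proved a $2^{\Omega(N)}$ bound for general disjunctions. Pelleriti and Pokutta [17] recently obtained $2^{\Omega(N)}$ bounds on the size of approximate linear and semidefinite formulations. These models allow operations that B&F does not, but none of the bounds grows faster than a single exponential. Factorial-type bounds are known for tree-like resolution of the pigeonhole principle (see Beyersdorff et al. [1]), but one linear program refutes that principle. For general constraint satisfaction, Hwang and Mitchell [15] showed that branching over all values of a variable can be exponentially worse than binary branching.

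Our main construction, in §3, is a non-Hamiltonian graph on which the relaxation, at a level linear in the number of nodes, survives branching at almost *half* of the nodes. Several ingredients are borrowed. The graph is non-Hamiltonian by a sign argument in the style of Rankin [19]. The relaxation is satisfied using the parity functional of Grigoriev [12] and Schoenebeck [20]. In §4, we replace nodes by cliques so that each such branching has factorial cost. That step follows the adversary games of Pudlák and Impagliazzo [18] and Beyersdorff et al. [1], and the idea of turning depth into size by substitution (see Urquhart [21]). All the facts needed are proved below.

## 2. A formulation of branch-and-fix by means of sums of squares.

Graphs are directed and have no loops. An undirected graph is one that contains the reverse of each of its arcs. Let $G$ have $N$ nodes, including a *home node* $h$.

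Fix $\beta\in(0,1)$ and $\mu\in[0,1/N)$. Put $\nu_h=1-(N-1)\mu$, and $\nu_j=\mu$ for $j\ne h$. On a Hamiltonian cycle, the node $t$ steps from home has occupation measure $\omega_t$, where
$$\omega_0=\nu_h+\beta\omega_{N-1},\qquad \omega_t=\mu+\beta\omega_{t-1}\quad(1\le t<N).$$
The polytope used in [6] consists of the vectors $x\ge0$, supported on the arcs of $G$, that satisfy
$$\sum_a x_{ja}-\beta\sum_i x_{ij}=\nu_j\quad\text{for all }j,\qquad \sum_a x_{ha}=\omega_0.\tag{1}$$
The wedge constraints are
$$\min_{t\ge1}\omega_t\le\sum_a x_{ia}\le\max_{t\ge1}\omega_t,\qquad i\neq h.\tag{2}$$

We now define a stronger relaxation. Let $\Omega$ be the set of all orderings $\tau=(\tau_0,\dots,\tau_{N-1})$ of the nodes with $\tau_0=h$. Positions are read modulo $N$. Let $y_{it}\colon\Omega\to\{0,1\}$ be the indicator of $\tau_t=i$. Let $\mathcal P_r$ be the space of functions on $\Omega$ spanned by products of at most $r$ such indicators.

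**Definition 2.1.** For $r\ge3$, the graph $G$ is *$r$-feasible* if there is a linear functional $L$ on $\mathcal P_{2r}$ such that
$$L(1)=1,\qquad L(g^2)\ge0\quad(g\in\mathcal P_r),\tag{3}$$
$$L(y_{it}y_{j,t+1})=0\quad\text{for all $t$, whenever $(i,j)$ is not an arc of }G.\tag{4}$$

This is level $r$ of the hierarchy of Lasserre [16] in the position variables, with all identities valid on $\Omega$ built in. A Hamiltonian graph is $r$-feasible, because $L$ can be evaluation at a Hamiltonian cycle. For $r=N$ the converse holds, because $L$ is then an expectation. Feasibility is preserved by adding arcs or lowering $r$. We often use the following consequence of (3):
$$L(g)\ge0\quad\text{if $g\in\mathcal P_r$ takes only the values 0 and 1}.\tag{5}$$

Each node has two *ports*: its out-port, used by the arcs leaving it, and its in-port, used by the arcs entering it. To *fix* an arc is to delete all other arcs that share a port with it. If no two arcs of $U$ share a port, $G_U$ denotes the result of fixing all of them.

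**Definition 2.2.** A *level-$r$ B&F tree* for a non-Hamiltonian graph $G$ is a rooted tree of subproblems. Each subproblem is a spanning subgraph $G'$ of $G$, the root is $G$, and each is processed as follows.

*Step 1 (Elimination).* Any number of times, delete from the current graph $G'$ an arc $e$ for which $G'_{\{e\}}$ is not $r$-feasible.

*Step 2 (Fathoming).* If $G'$ is not $r$-feasible, it may be declared a leaf.

*Step 3 (Branching).* If it is not declared a leaf, choose an out-port with at least two arcs. Create a child $G'_{\{e\}}$ for every arc $e$ at that port.

In a *two-sided* tree, in-ports may also be chosen in Step 3.

**Proposition 2.1.** *Let $G$ be 3-feasible.*

(i) *For all $\beta$ and $\mu$, the system (1)–(2) has a nonnegative solution supported on $G$.*

(ii) *There is a doubly stochastic matrix $\bar x$, supported on $G$, with $\sum_{i\notin S,\,j\in S}\bar x_{ij}\ge1$ for every nonempty proper set $S$ of nodes.*

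*Proof.* Put $x_{ij}=\sum_t\omega_tL(y_{it}y_{j,t+1})$ and $\bar x_{ij}=\sum_tL(y_{it}y_{j,t+1})$. By (4) and (5), both are nonnegative and supported on $G$. Equations (1) and the row and column sums of $\bar x$ hold identically on $\Omega$ before $L$ is applied, so they hold afterwards. For $i\ne h$, the sum $\sum_a x_{ia}=\sum_{t\ge1}\omega_tL(y_{it})$ is a convex combination of $\omega_1,\dots,\omega_{N-1}$. This gives (2).

For the cut inequality, flow conservation lets us assume $h\notin S$. Choose $v\in S$ and put $Y_t=\sum_{i\in S}y_{it}$. Using $\sum_s y_{vs}=1$ and (5), we have
$$\sum_tL\big((1-Y_t)Y_{t+1}\big)\ge\sum_s\sum_{t<s}L\big(y_{vs}(1-Y_t)Y_{t+1}\big)\ge\sum_s\sum_{t<s}L\big(y_{vs}(Y_{t+1}-Y_t)\big)=1.$$
The second inequality discards the terms $L(y_{vs}Y_t(1-Y_{t+1}))\ge0$. □

Every run of the algorithm of [6] that proves non-Hamiltonicity therefore produces a level-3 tree, with or without wedge constraints. Indeed, the additional equations (24)–(25) of [6] follow from (1) once the arc concerned is the only one entering its head. So its linear programs cannot fathom a 3-feasible subproblem, whatever $\beta$ and $\mu$ are used. Its Checks 1–4 delete arcs whose fixing would close a short cycle or leave a port with no arc. By part (ii), these deletions are instances of Step 1.

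Our main result is the following.

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold for all integers $r\ge3$ and $N\ge Cr$.*

(i) *There is a non-Hamiltonian undirected graph on $N$ nodes for which every level-$r$ B&F tree has at least $(N/r)^{(1/2-\varepsilon)N}$ leaves.*

(ii) *There is a non-Hamiltonian directed graph on $N$ nodes for which every two-sided level-$r$ B&F tree has at least $(N/r)^{(1/4-\varepsilon)N}$ leaves.*

We first show that two extra levels pay for any amount of elimination.

**Lemma 2.1.** *An $(r+2)$-feasible graph has an $r$-feasible spanning subgraph $W$ such that $W_{\{e\}}$ is $r$-feasible for every arc $e$ of $W$.*

*Proof.* Let $L$ witness $(r+2)$-feasibility. Let $W$ consist of the arcs $(i,j)$ with $L(y_{it}y_{j,t+1})>0$ for some $t$. Then $L$ also witnesses the feasibility of $W$.

Given an arc $e=(i,j)$ of $W$, choose $f=y_{it}y_{j,t+1}$ with $L(f)>0$. Define $L'(g)=L(fg)/L(f)$ on $\mathcal P_{2r}$. Since $fg^2=(fg)^2$, the functional $L'$ satisfies (3). Now let $f'=y_{as}y_{b,s+1}$. If $(a,b)\neq e$ shares a port with $e$, then $ff'=0$. If $(a,b)$ is not in $W$, then (5) gives $0\le L(ff')\le L(f')=0$. Thus $L'$ satisfies (4) for $W_{\{e\}}$. □

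## 3. Structure of the hard graphs.

Consider the following game on a graph $H$. A *question* is a port, and an *answer* is an arc at that port. Distinct answers may not share a port. We say that $H$ *resists $T$ questions at level $R$* if some rule answers every adaptive sequence of at most $T$ questions so that $H_U$ is always $R$-feasible. Here $U$ is the set of answers given so far.

**Theorem 3.1.** *Let $w\ge5$ and $R\ge3$ be integers, and let $K=1344\,w^{32}R$. There is a non-Hamiltonian graph on $2K+1$ nodes that resists $(1-4/w)K$ questions at level $R$.*

The proof occupies this section.

**The graph.** The nodes of $H$ are the home node $0$ and the *points* $1,\dots,2K$. The points form $K$ *pairs* $\{2i-1,2i\}$. Let $\sigma$ be a permutation that fixes $0$, moves the points in a single cycle, and satisfies $\sigma(2i-1)=2i$. It will be specified later. The arcs of $H$ are the following, with any loops omitted:

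- $(a,\sigma(a))$, for every point $a$;
- $(a,\sigma(b))$, for $0\le a<b\le2K$ with $b-a$ odd;
- $(a,0)$, for every even point $a$.

Apart from $\sigma$, this is the alternating Hessenberg pattern familiar from $(0,1)$-matrices with Fibonacci determinants (see Ching [2]).

An *itinerary* is a sequence of points $I=(a_1<\dots<a_{2m})$ with $a_j\equiv j\pmod2$. Let $\rho_I$ be the cycle $(0\ a_1\ \cdots\ a_{2m})$, and let $\pi_I=\sigma\circ\rho_I$. Each $(a,\pi_I(a))$ is then an arc of $H$ or a loop.

*Illustration.* Let $K=3$ and $\sigma=(1\ 2\ 3\ 4\ 5\ 6)$. The itinerary $(1,4)$ gives the subcycles $0\to2\to3\to4\to0$ and $1\to5\to6\to1$. The cycle through home has removed a piece from the cycle $\sigma$.

**Lemma 3.1.** *The graph $H$ is non-Hamiltonian.*

*Proof.* Suppose that the permutation $\pi$ is a Hamiltonian cycle, and let $\rho=\sigma^{-1}\circ\pi$. If $\rho(a)\ne a$, then either $\rho(a)>a$ and the parity changes, or $a$ is even and $\rho(a)=0$. Every nontrivial cycle of $\rho$ has a decreasing step and hence contains $0$. Thus $\rho=\rho_I$ for some itinerary $I$, and $\rho$ is even. The $2K$-cycle $\sigma$ is odd, so $\pi$ is odd. But a cycle of length $2K+1$ is even. □

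**The answering rule.** Every pair is *live*, *dropped*, *taken on the left*, or *taken on the right*. Initially all pairs are live. Pairs taken on the left will precede all live pairs, and pairs taken on the right will follow them. An itinerary is *admissible* if it contains all points of taken pairs and no point of a dropped pair.

**Lemma 3.2.** *As long as a live pair exists, each question can be answered at the cost of at most one live pair, in such a way that $\pi_I$ uses every answer given so far for every admissible $I$.*

*Proof.* The out-port of $a$ asks for $\rho_I(a)$. The in-port of $\sigma(a)$ asks for $\rho_I^{-1}(a)$. If $a$ is in a live pair, drop that pair. Points of dropped pairs are fixed by every admissible $\rho_I$.

Otherwise, $a$ is $0$ or a taken point. The requested value is then the same for all admissible $I$, with two exceptions.

- The question asks for $\rho_I(a)$, where $a$ is the last point taken on the left, or $0$ if there is none. Take the first live pair on the left.
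- The question asks for $\rho_I^{-1}(a)$, where $a$ is the first point taken on the right, or $0$ if there is none. Take the last live pair on the right.

In every case the requested value is now determined, and we answer with the corresponding arc. Earlier answers remain valid because the set of admissible itineraries only shrinks. □

**The choice of $\sigma$.** Put
$$D=2w^6,\qquad n=84w^5D^3R,\qquad \ell=2DR.$$
Then $K=Dnw^3$. Divide the pairs, in increasing order, into $Dn$ consecutive *cells*. Divide each cell into $w$ consecutive *blocks* of $w^2$ pairs. Write the pairs of each block in a $w\times w$ array, filling it column by column.

For each $j\le w$, partition the $j$th blocks of all the cells into $n$ *regions* of $D$ blocks. There are $wn$ regions in total, and the blocks of one cell lie in different regions.

**Lemma 3.3.** *The regions can be chosen so that, for every set $S$ of $s$ regions with $1\le s\le2\ell$, fewer than $2s$ cells have two or more blocks in $S$.*

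*Proof.* Choose the $w$ partitions, with labelled parts, independently and uniformly. Any $4s$ specified blocks all fall in $S$ with probability at most $(s/n)^{4s}$. The probability of a failure of size $s$ is therefore at most
$$\binom{wn}{s}\binom{Dn}{2s}w^{4s}\Big(\frac sn\Big)^{4s}\le\Big(\frac{\mathrm e^3w^5D^2s}{4n}\Big)^s\le4^{-s}.$$
These bounds sum to less than 1. □

Order the blocks of each region arbitrarily. *Track $i$* of the region consists of row $i$ of its first block, then row $i$ of its second block, and so on. Each row is read in increasing order. The cycle $\sigma$ visits the regions one after another, and within a region it follows tracks $1,\dots,w$ in turn.

By Lemmas 3.1 and 3.2, the next proposition completes the proof of Theorem 3.1. Its proof uses the live pairs to encode an inconsistent system of parity equations whose solutions, if there were any, would be Hamiltonian cycles.

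**Proposition 3.1.** *If at least $4K/w$ pairs are live, then $H_U$ is $R$-feasible.*

*Proof.* *Step 1 (An expanding multigraph).* Call a block *good* if it has at least $2w+2$ live pairs. A good block contains five live pairs $\{p_i,q_i\}$, with $q_i=p_i+1$ and $p_1<\dots<p_5$, such that the second and fourth lie in one row and the third lies in another.

To find them, reserve the first and last live pairs of the block as the first and fifth. Among the remaining live pairs, at most $2w-1$ are last in their row or last in their column. Some remaining pair is neither. Use it as the second, a later remaining pair of its column as the third, and a later remaining pair of its row as the fourth. Fix these five pairs in each good block. The *type* of the block is the set of the two row numbers of its middle three pairs.

Call a cell *good* if it has at least two good blocks. Any other cell has at most $w^2+(w-1)(2w+1)<3w^2$ live pairs. If at most $Dn/w$ cells were good, fewer than $4Dnw^2=4K/w$ pairs would be live. So there are more than $Dn/w=2w^5n$ good cells. Select two good blocks in each.

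Give every region an independent, uniformly random type. Retain a good cell if both selected blocks have the types of their regions. This happens with probability at least $4/w^4$, so some choice of types retains more than $8wn$ cells. Regard each retained cell as an edge joining the regions of its two selected blocks.

The resulting multigraph has $wn$ vertices. Repeatedly deleting vertices of degree at most 7 leaves a nonempty multigraph of minimum degree at least 8. Choose an edge $e_0$ in it, with ends $c_0$ and $c_*$, and delete $c_*$. Call the result $\Gamma$, and its edge set $E$.

By Lemma 3.3, two regions are joined by at most three edges. Hence all degrees in $\Gamma$ lie between 5 and $D$. Let $\delta(S)$ be the set of edges of $\Gamma$ with exactly one end in $S$. Lemma 3.3 also gives
$$|\delta(S)|\ge5|S|-4|S|=|S|\qquad\text{whenever }|S|\le2\ell.\tag{6}$$
We consider the following equations in $z\in\{0,1\}^E$, one for each vertex $c$ of $\Gamma$:
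$$\sum_{e\ni c}z_e\equiv\begin{cases}1,&c=c_0,\\0,&c\ne c_0,\end{cases}\pmod 2.\tag{7}$$

*Step 2 (An itinerary for every $z$).* We build $I(z)$ from three kinds of *moves*.

- A *plain move* is a sequence $(a,a')$ with $a<a'$ in one row of a block.
- A *crossing move* is a sequence $(a,b,a')$ with $a<b<a'$, where $a,a'$ lie in one row and $b$ lies in another row of the same block.
- A *single move* consists of one point.

Every taken pair is used as a plain move. For $e\in E$, the two selected blocks of the cell $e$ contribute the following moves, each block using its own five pairs.

| | Earlier block | Later block |
|---|---|---|
| $z_e=0$ | $(p_2,q_4)$ | $(p_2,q_4)$ |
| $z_e=1$ | $(p_1,q_1),\ (p_2,q_3,p_4)$ | $(q_2,p_3,q_4),\ (p_5,q_5)$ |

The cell $e_0$ contributes a crossing move in its block in $c_0$ and a single move in its block in $c_*$. If the block in $c_0$ is earlier, these are $(p_2,q_3,p_4)$ and $(q_2)$, respectively. Otherwise, they are $(q_2,p_3,q_4)$ and $(p_2)$. Let $\xi$ be the point of the single move.

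List all the moves in increasing order. They do not interleave, because cells and blocks are intervals and no taken pair lies between live pairs. In each cell, the moves on live pairs begin with an odd point, alternate in parity, and end with an even point. Hence the list is an admissible itinerary $I(z)$. Write $\pi_z=\pi_{I(z)}$. By Lemma 3.2, every $(a,\pi_z(a))$ that is not a loop is an arc of $H_U$.

*Step 3 (An ordering for every $z$).* The *piece* of a plain or crossing move is the part of its row from $\sigma(a)$ to $a'$, inclusive. The only point of $I(z)$ in a piece is its last node. So the pieces are disjoint, and $\pi_z$ runs along each of them. The first node of a row lies in no piece.

When $z_e$ changes from 0 to 1, the main piece in each selected block of $e$ loses one node, and a new piece with one node appears. Consequently,
$$\text{the number of nodes of each block that lie in pieces does not depend on }z.\tag{8}$$

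Let $\sigma'$ be the cycle obtained from $\sigma$ by skipping all pieces, and call its nodes *surviving*. The definition of $\pi_z$ gives the following description.

- A surviving node outside $I(z)$ goes to its $\sigma'$-successor.
- In a plain move, $\pi_z(a)=\sigma(a')=\sigma'(a)$.
- In a crossing move, $\pi_z(a)=\sigma'(b)$ and $\pi_z(b)=\sigma'(a)$. Thus two successors are exchanged.
- Starting from $0$, the permutation $\pi_z$ traverses the pieces preceding $\xi$ and then goes to $\sigma'(\xi)$. Starting from $\xi$, it traverses the remaining pieces and then goes to $0$.

Regions outside $\Gamma$, including $c_*$, contain no crossing move. In a region $c$ of $\Gamma$, all crossing moves involve the two tracks named by its type, and each block has at most one. They therefore occur in the same order along both tracks. Their number $m$ is even exactly when (7) holds at $c$.

These moves cut the surviving parts of the two tracks into paths $A_0,\dots,A_m$ and $B_0,\dots,B_m$, of which the last may be empty. For even $m$, the exchanges replace the tracks by
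$$A_0B_1A_2\cdots A_m\qquad\text{and}\qquad B_0A_1B_2\cdots B_m.$$
Each new track leads to the same next track as before. Thus, if (7) holds at $c$, then $\pi_z$ starts at the first node of $c$, visits all its surviving nodes, and proceeds to the first node of the next region.

Now define an ordering $\tau(z)\in\Omega$ for *every* $z$. List $0$ and the pieces preceding $\xi$. Then list the surviving nodes, region by region, from $\sigma'(\xi)$ round to $\xi$. Finally, list the remaining pieces. Within a region of $\Gamma$ at which (7) holds, use the order of $\pi_z$. Within all other regions, use the order of $\sigma'$.

By (8), the positions occupied by the surviving nodes of a region do not depend on $z$. Neither do the positions occupied by the pieces of a cell. We obtain two properties.

(a) Each $\tau_t(z)$ depends on at most $D$ coordinates of $z$.

(b) The pair $(\tau_t(z),\tau_{t+1}(z))$ is an arc of $H_U$, unless $t$ is a position of the surviving nodes of a region of $\Gamma$ at which (7) fails.

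*Step 4 (The functional).* This step is the argument of Grigoriev [12] and Schoenebeck [20]. For $F\subseteq E$, put $\chi_F(z)=(-1)^{\sum_{e\in F}z_e}$. A function has *degree* at most $d$ if it lies in the span of the $\chi_F$ with $|F|\le d$. Call a vertex set $S$ of $\Gamma$ *small* if $|S|\le\ell$. For $|F|\le\ell$, define
$$\Lambda(\chi_F)=\begin{cases}(-1)^{|S\cap\{c_0\}|},&\text{if $F=\delta(S)$ for a small set $S$},\\0,&\text{otherwise},\end{cases}$$
and extend linearly. Two small sets with the same boundary are equal, by (6) applied to their symmetric difference. So $\Lambda$ is well defined and $\Lambda(1)=1$. Inequality (6) also shows that
$$\text{if $S,S'$ are small and $|\delta(S\triangle S')|\le\ell$, then $S\triangle S'$ is small.}\tag{9}$$

For edge sets of size at most $\ell/2$, write $F\sim F'$ if $F\triangle F'$ is the boundary of a small set. By (9), this is an equivalence relation. Choose a representative $F_0$ of each class, and put $\eta_F=\Lambda(\chi_{F\triangle F_0})$ for $F$ in that class. Again by (9), $\Lambda(\chi_F\chi_{F'})$ equals $\eta_F\eta_{F'}$ within a class. Between classes it is zero. Therefore, for $g=\sum_{|F|\le\ell/2}g_F\chi_F$,
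$$\Lambda(g^2)=\sum_{\text{classes }\mathcal C}\Big(\sum_{F\in\mathcal C}\eta_Fg_F\Big)^2\ge0.\tag{10}$$

Let $\theta_c=-1$ for $c=c_0$, and $\theta_c=1$ otherwise. If $|F|\le\ell-D$, then (9) with $S'=\{c\}$ gives $\Lambda(\chi_F\chi_{\delta(\{c\})})=\theta_c\Lambda(\chi_F)$. Suppose that $g$ has degree at most $\ell-D$ and vanishes whenever (7) holds at $c$. Then $g=g\,(1-\theta_c\chi_{\delta(\{c\})})/2$, and so $\Lambda(g)=0$.

Finally, define $L(g)=\Lambda(g\circ\tau)$ for $g\in\mathcal P_{2R}$. By (a), the function $g\circ\tau$ has degree at most $2DR=\ell$, and at most $\ell/2$ when $g\in\mathcal P_R$. Thus (10) gives (3).

If $(i,j)$ is not an arc of $H_U$, the function $(y_{it}y_{j,t+1})\circ\tau$ has degree at most $2D\le\ell-D$. By (b), it either vanishes identically or vanishes whenever one particular equation of (7) holds. This gives (4). □

## 4. Size of the branch-and-fix tree.

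Let $H$ have $k$ nodes, and let $M\ge2$. An *inflation* of $H$ replaces each node $v$ by a *gadget*. The gadget consists of a path $v'\to v''\to v'''$, two complete directed graphs $Q_v^-$ and $Q_v^+$, all arcs from $Q_v^-$ to $v'$, and all arcs from $v'''$ to $Q_v^+$. We use two versions.

- In a *one-sided* inflation, $Q_v^-$ is empty and $|Q_v^+|=M$. Each arc $(u,v)$ of $H$ becomes all arcs from $Q_u^+$ to $v'$.
- In a *two-sided* inflation, $|Q_v^-|=|Q_v^+|=M$. Each arc $(u,v)$ becomes all arcs from $Q_u^+$ to $Q_v^-$.

For the home node $h$ only, we allow $|Q_h^+|>M$. The new home node is $h'$.

**Lemma 4.1.** *If $H$ is non-Hamiltonian, so are its inflations. A one-sided inflation remains non-Hamiltonian when the reverses of all its arcs are added.*

*Proof.* The set $Q_v^+$ can be entered only from $v'''$, and $Q_v^-$ can be left only through $v'$. A Hamiltonian cycle of an inflation therefore traverses each gadget in one pass. It then contracts to a Hamiltonian cycle of $H$.

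In the undirected one-sided version, a Hamiltonian cycle uses both edges at each $v''$. It uses exactly one edge between $v'''$ and $Q_v^+$. It also uses exactly one edge between $v'$ and some $Q_u^+$, where $(u,v)$ is an arc of $H$. The cycle crosses the boundary of $Q_u^+$ at least twice, so each $Q_u^+$ meets an edge of the latter kind. There are $k$ such edges, so each $Q_u^+$ meets exactly one. The corresponding arcs form a connected spanning subgraph of $H$ with all in-degrees and out-degrees equal to 1, which is a contradiction. □

**Theorem 4.1.** *Suppose that $H$ resists $T$ questions at level $r+2$. Let $G$ be a non-Hamiltonian graph containing a one-sided inflation of $H$ as a spanning subgraph, with the same home node. Then every level-$r$ B&F tree for $G$ has at least $((M-1)!)^T$ leaves. The same holds for two-sided inflations and two-sided trees.*

*Proof.* We describe a random descent of the tree. Let $U$ be the set of arcs chosen during the descent. Alongside it, we play the game on $H$, with answer set $U'$.

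Each gadget has an *out-half* $\{v'''\}\cup Q_v^+$ and an *in-half* $Q_v^-\cup\{v'\}$. The chosen arcs inside a half will form disjoint paths, with isolated nodes counted as paths. These paths can always be joined into one spanning path of the half, beginning at $v'''$ or ending at $v'$ as appropriate. To *close* the half is to commit to one such spanning path. A half is closed as soon as it has at most two paths, so the in-halves of a one-sided inflation are closed from the start.

The *external port* of a closed out-half is the out-port of its last node. That of a closed in-half is the in-port of its first node.

When the tree branches at a port, no arc of $U$ uses that port. We choose an arc there by the following rules.

1. If the port is used by $(v',v'')$ or $(v'',v''')$, choose that arc.
2. Otherwise, suppose that the port is in an unclosed half with $j\ge3$ paths. At least $j-2$ arcs of the inflation at that port join two of these paths. Choose one of them uniformly at random.
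3. If the port is in a closed half and is not external, follow the committed path.
4. If the port is external, ask the corresponding question in $H$. Let the answer be $(u,v)$. Close the out-half of $u$ and the in-half of $v$, by a fixed rule if one is still unclosed. Choose the arc joining their external ports.

Stop when rule 4 is about to be used for the $(T+1)$st time.

We claim that, until then, every chosen child exists and no leaf is reached. Include the latest choice in $U$. Complete the unclosed halves arbitrarily, so that each gadget $v$ has a spanning path $P_v$. Map an ordering of $H$ to an ordering of $G$ by replacing each $v$ with $P_v$ and rotating $h'$ to position 0.

All gadgets other than the home gadget have the same size. Under this map, each position indicator of $G$ therefore becomes zero or a position indicator of $H$. Moreover, the arcs of each $P_v$ belong to $G_U$. So does the arc from the end of $P_u$ to the start of $P_v$, whenever $(u,v)$ belongs to $H_{U'}$. Hence every product in (4) for $G_U$ becomes zero or a product in (4) for $H_{U'}$. Since $H_{U'}$ is $(r+2)$-feasible, so is $G_U$.

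Let $W\subseteq G_U$ be given by Lemma 2.1. By induction from the root, every subproblem on the descent contains $W$. Indeed, fixing an arc of $U$ deletes nothing from $G_U$. Also, elimination cannot delete an arc $e$ of $W$ from a graph containing $W$, because $W_{\{e\}}$ is $r$-feasible. None of these subproblems is therefore fathomed. By Proposition 2.1(ii), every node has an outgoing arc in $W$, so $U\subseteq W$. Thus the latest chosen arc is present, and the claim follows.

The tree is finite, so every descent stops as prescribed. Distinct uses of rule 4 are prompted by the external ports of distinct halves. None of these halves was closed early by rule 4, because an early closure immediately uses the external port. Each was therefore reduced from at least $M+1$ paths to two by rule 2. The random choices made in such a half contribute a factor of at most
$$\prod_{j=3}^{M+1}\frac1{j-2}=\frac1{(M-1)!}$$
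to the probability of the descent.

Thus each stopping subproblem has probability at most $((M-1)!)^{-T}$. These probabilities sum to 1, and no stopping subproblem is an ancestor of another. Each has a leaf below it, which proves the bound. □

*Proof of Theorem 2.1.* Let $w=\lceil5/\varepsilon\rceil$ and $R=r+2$, and take $H$ from Theorem 3.1. With $k=2K+1$ and $T=(1-4/w)K$, we have
$$\frac Tk\ge\frac12\Big(1-\frac5w\Big)\ge\frac{1-\varepsilon}2.$$
The ratio $k/r$ lies between two positive constants that depend only on $\varepsilon$.

For (i), put $M=\lfloor N/k\rfloor-3$. Form a one-sided inflation with exactly $N$ nodes, placing the surplus in $Q_h^+$, and add all reverse arcs. By Lemma 4.1, this graph is non-Hamiltonian. As $N/r\to\infty$ with $\varepsilon$ fixed, Stirling's formula gives, uniformly in $r$,
$$\ln\big((M-1)!\big)=(1+o(1))\,\frac Nk\ln\frac Nr.$$
By Theorem 4.1, the logarithm of the number of leaves is at least $(1/2-\varepsilon)N\ln(N/r)$ once $N/r$ is large enough.

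For (ii), use a two-sided inflation with $M=\lfloor(N/k-3)/2\rfloor$. This halves the leading term in the same estimate. □

## 5. Scope of the results.

After $j$ branchings, at most $N-j$ arcs remain at any port, so a B&F tree has at most $N!$ leaves. For $3\le r=N^{o(1)}$, the worst-case size of the best level-$r$ tree thus lies between $(N!)^{1/2-o(1)}$ and $N!$. We do not determine the exact exponent. The constant $C(\varepsilon)$ is very large and our graphs have large degrees, so the theorem says nothing about the small cubic graphs tested in [6].

The bound is caused by branching over all arcs at a port. To see this, take either directed inflation and instead branch in two ways, fixing or deleting one arc between gadgets at a time. By Proposition 2.1(ii), a 3-feasible subproblem sends exactly one unit of $\bar x$ into and out of each gadget. It therefore has at most $k$ such arcs fixed. Once all these arcs are decided, feasibility would give a connected cycle cover of $H$, which does not exist. This binary tree has $N^{O(k)}$ leaves, a polynomial number for fixed $\varepsilon$ and $r$.

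Definition 2.2 also excludes the reuse of results between branches. It excludes reductions that preserve only some Hamiltonian cycle, such as symmetry breaking or the sparsification used in the recently announced subexponential algorithm [22]. Theorem 2.1 shows that a version of B&F with trees of size $2^{O(N)}$ needs an operation outside Definition 2.2, or a level of the hierarchy that is linear in $N$.
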